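\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp lower bounds for the Group Lasso and other convex penalties applied to generalized linear models in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the oracle inequalities of Blaz\`ere, Loubes and Gamboa for the Group Lasso in generalized linear models can be improved. The covariates are bounded and form $G$ groups of size $d$, of which at most $m$ are active. The Group Stabil constant is $k$ and the variance function ranges from $v_-$ to $v_+$. We assume that $m\ge3$, $k\le1/4$, and that $G$ and $n/\log^3G$ exceed a fixed polynomial in $md(v_+\vee1)/(kv_-)$. The worst-case prediction error of the Group Lasso is then of order $v_+md\log G/(v_-^2kn)$. No convex penalty added to the likelihood does better, even with oracle tuning, provided that it is invariant under permutations of the groups, or that it uses the data only through the responses and the within-group products of covariates. Separability is not assumed. The minimax rate is the smaller quantity $m(d+\log G)/(v_-n)$. For Poisson regression with a parameter of norm at most $B$, the known factor $e^{52B}$ can thus be lowered to $e^{3B}$, and no further with such penalties, whereas the minimax factor is $e^{B}$.
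\end{abstract}

\section{\textbf{Introduction}}

Penalized likelihood is the usual way to fit a regression model with more covariates than observations. The Lasso \cite{Tib} and, for covariates that come in groups, the Group Lasso \cite{YL} are its best known instances. Many other convex penalties have been proposed to cope with correlated covariates or with responses of unequal variances. It is natural to ask which of the guarantees of the Group Lasso they improve.

For generalized linear models with bounded covariates, such guarantees were obtained by Blaz\`ere, Loubes and Gamboa \cite{BLG}. With $m$ active groups among $G$ groups of size $d$, their bound on the prediction error has the form
\[
\frac{(\text{noise level})^2}{(\text{smallest curvature})^2}\times\frac1k\times\frac{md\log G}{n},
\]
where $k$ is a restricted eigenvalue. Each factor looks wasteful. The first equals $e^{52B}$ in Poisson regression with a parameter of norm $B$. The second is absent from the bounds for exhaustive search. In the third, $d$ and $\log G$ are multiplied, whereas they are added in the bounds of Huang and Zhang \cite{HZ} and of Lounici et al.\ \cite{LPGT} for linear models with well conditioned groups.

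The lower bounds that we know for penalized estimators concern the linear model. Foygel and Srebro \cite{FS} and Dalalyan, Hebiri and Lederer \cite{DHL} gave correlated designs on which the Lasso is slow. Kelner et al.\ \cite{KKMR} treated the preconditioned Lasso, and Pathak and Ma \cite{PM} showed that columns of unequal norms make the Lasso suboptimal for estimation. Bellec \cite{Bel} bounded the error of a seminorm penalty from below by a noise barrier and by a large signal bias, two quantities that depend on the penalty. Celentano and Montanari \cite{CM} treated general convex penalties for independent Gaussian covariates, with dimension proportional to $n$. The closest work is that of Zhang, Wainwright and Jordan \cite{ZWJ}. For coordinate-separable penalties, their Corollary 1 gives a lower bound of order $m/(kn)$, without the logarithm, and they leave the gap with the upper bound open.

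In this paper we show that, in a polynomial range of the parameters, all three factors are needed at the same time. The exact value of the first is $v_+/v_-^2$, where $v_+$ and $v_-$ are the extreme variances of the response. The lower bound holds for every fixed convex penalty, separable or not, and for two large classes of data-dependent ones. As in \cite{ZWJ,Bel}, it comes from a conflict between removing the noise and preserving the signal, and we borrow from \cite{ZWJ} the use of nearly collinear pairs. The new ingredients are a design in which active and inactive groups look alike when taken one at a time, and an exchange argument that uses nothing about the penalty but the order of its values. The separable penalties of \cite{ZWJ} may depend on the whole design, so neither result contains the other.

Section~\ref{s:model} sets out the model and the penalties. Section~\ref{s:main} contains the upper bound, the lower bounds and the minimax rate. Section~\ref{s:appl} treats Poisson regression, the Elastic net and some nonconvex penalties. The longer proofs are in the Appendix.

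\section{\textbf{Penalized estimation for generalized linear models}}\label{s:model}

\subsection{\textbf{The model}}

Let $F$ be a nondegenerate distribution on $\R$, let $\psi(\theta)=\log\int e^{\theta y}F(dy)$ and let $\Theta=\{\psi<\infty\}$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y$ given $X$ has density $\exp(y{\beta^*}^TX-\psi({\beta^*}^TX))$ with respect to $F$. The empirical risk is
\[
\ell(\beta)=\frac1n\sum_{i=1}^n\left[\psi(\beta^TX_i)-Y_i\beta^TX_i\right].
\]
The $p=Gd$ coordinates form $G$ groups of size $d$. We write $\beta^g$ for the block of group $g$, and $\beta_S$ for the vector equal to $\beta$ on a set $S$ of groups and to zero elsewhere. Let $H^*=\{g:{\beta^*}^g\ne0\}$, $\Sigma=\E XX^T$ and
\[
\|\delta\|_R=\sqrt d\sum_g\|\delta^g\|_2,\qquad \|\delta\|_\Sigma^2=\delta^T\Sigma\delta .
\]
The prediction error of $\hat\beta$ is $\|\hat\beta-\beta^*\|_\Sigma^2$. Given $m\ge3$, $0<k\le1/4$ and $B\ge1$, we denote by $\mathcal P$ the set of laws of $(X,Y)$ such that
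\begin{itemize}
\item (H.1): $\|X\|_\infty\le1$ almost surely;
\item (H.2): $\|\beta^*\|_R\le B$ and $|H^*|\le m$;
\item (H.3): $\|\delta\|_\Sigma^2\ge k\|\delta_{H^*}\|_2^2-\frac1{2n}$ whenever $\|\delta_{{H^*}^c}\|_R\le3\|\delta_{H^*}\|_R+\frac1{2n}$.
\end{itemize}
This is the setting of \cite{BLG} with groups of equal size and $L=1$, and (H.3) is their Group Stabil condition. Note that $\|\delta\|_\Sigma\le\|\delta\|_1\le\|\delta\|_R$.

Let $v_-$ and $v_+$ be the minimum and the maximum of $\psi''$ on $[-B,B]$. We assume throughout that
\[
[-B-1,B+1]\subset\mathrm{Int}(\Theta),\qquad |\psi'''|\le\psi''\ \text{on this interval},\qquad v_-\le1 .
\]
The Poisson, logistic and standard Gaussian models satisfy this. So does any model with $[-B,B]\subset\mathrm{Int}(\Theta)$, once $(Y,\beta^*,B)$ is replaced by $(Y/\alpha,\alpha\beta^*,\alpha B)$ with $\alpha$ large. Since $\log\psi''$ is $1$-Lipschitz, the residuals $\varepsilon_i=Y_i-\psi'({\beta^*}^TX_i)$ satisfy
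\begin{equation}\label{eq:mgf}
\log\E(e^{x\varepsilon_i}\mid X_i)\le(e^{|x|}-1-|x|)\,\psi''({\beta^*}^TX_i)\le x^2\psi''({\beta^*}^TX_i),\qquad |x|\le1 .
\end{equation}
All the results are stated in the range
\begin{equation}\tag{R}
G\ge C_0Q^{16},\qquad n\ge C_0Q^{20}\log^3G,\qquad\text{where}\quad Q=\frac{md\,(v_+\vee1)}{kv_-}
\end{equation}
and $C_0$ is a large universal constant. This allows $G\ll n$ as well as $G$ exponential in a power of $n$. We have not tried to optimize the exponents or the constants. The letters $c$ and $C$ denote positive universal constants.

\subsection{\textbf{The penalties}}

A penalty is a function $h:\R^p\to\R\cup\{+\infty\}$, so that constraints are allowed. Minimizers of $\ell+\lambda h$ are understood to have a finite value. Some limit must be put on the way $h$ depends on the data, since any estimator can be imposed by a one-point constraint. We consider two classes.

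A penalty is \emph{marginal} if it depends on the data only through
\[
\left(Y_i,\ X_i^g(X_i^g)^T\right)_{i\le n,\ g\le G}.
\]
Every deterministic penalty is marginal. So are the standardized Group Lasso \cite{ST} and penalties with weights built from the sums $\sum_iY_iX_{i,j}^2$, of the kind used for Poisson regression in \cite{IPR}. We assume that the dependence on the data makes the events below measurable.

A penalty is \emph{symmetric} if it is invariant under permutations of the groups. Our bounds hold for all symmetric penalties simultaneously, so such a penalty may be chosen with full knowledge of the data and of $\beta^*$.

\section{\textbf{Main Results}}\label{s:main}

\subsection{\textbf{Bounds for estimation and prediction error}}

Set
\[
\nu=\sqrt{\frac{\log G}{n}},\qquad r=\sqrt{v_+}\,\nu,\qquad
\Delta_1=\frac{md\,r}{kv_-},\qquad \Delta_2=\frac{md\,r^2}{kv_-^2}=\frac{v_+}{v_-^2}\,\frac{md\log G}{kn}.
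\]
The definitions and (R) give
\begin{equation}\label{eq:sizes}
v_+\Delta_1\le Qr,\qquad \Delta_1\sqrt{v_+\vee1}\le Q\nu,\qquad Q^2\nu\le C_0^{-1/2},\qquad \Delta_2\ge1/n .
\end{equation}
We first need two concentration events. Let $\xi=\frac1n\sum_i\varepsilon_iX_i$, $\hat\Sigma=\frac1n\sum_iX_iX_i^T$ and
\[
\mathcal A=\{\|\xi\|_\infty\le4r\},\qquad \mathcal B=\Big\{\max_{j,j'}|\hat\Sigma_{jj'}-\Sigma_{jj'}|\le4\nu\Big\}.
\]

\begin{prop}\label{p:AB}
Under (H.1), (H.2) and (R), $\mathbb P(\mathcal A\cap\mathcal B)\ge1-4G^{-2}$.
\end{prop}
\begin{proof}
The Chernoff bound and \eqref{eq:mgf}, with parameter $2r/v_+\le1$, give $\mathbb P(|\xi_j|>4r)\le2G^{-4}$. By Hoeffding's inequality, an entry of $\hat\Sigma$ deviates by more than $4\nu$ with probability at most $2G^{-8}$. We conclude with a union bound, since $p\le G^2$.
\end{proof}

The upper bound follows from the argument of \cite{BLG}, applied in a smaller neighborhood of $\beta^*$. The control of $\psi''$ through $\psi'''$ is the one used by Bach \cite{Bach}.

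\begin{theorem}\label{t:up}
Assume (R). For every law in $\mathcal P$, on the event $\mathcal A\cap\mathcal B$, the function $\ell+10r\|\cdot\|_R$ has a minimizer, and every minimizer $\hat\beta$ satisfies
\[
\|\hat\beta-\beta^*\|_R\le364\,\Delta_1,\qquad \|\hat\beta-\beta^*\|_\Sigma^2\le91^2\Delta_2 .
\]
\end{theorem}
\begin{proof}
Let $\|\delta\|_R\le1$. We have $\psi''\ge v_-/3$ on $[-B-1,B+1]$ and $v_-\nu\le r$, so
\[
\ell(\beta^*+\delta)-\ell(\beta^*)\ge-\xi^T\delta+\frac{v_-}6\delta^T\hat\Sigma\delta\ge\frac{v_-}6\|\delta\|_\Sigma^2-5r\|\delta\|_R .
\]
Suppose that the penalized risk at $\beta^*+\delta$ is at most its value at $\beta^*$. Then
\[
\frac{v_-}6\|\delta\|_\Sigma^2+5r\|\delta_{{H^*}^c}\|_R\le15r\|\delta_{H^*}\|_R .
\]
Put $x=(\|\delta\|_\Sigma^2+\frac1{2n})^{1/2}$. Condition (H.3) gives $\|\delta_{H^*}\|_R\le x\sqrt{md/k}$, hence $x^2\le90x\sqrt{\Delta_2}+\frac1{2n}$. Thus $x\le91\sqrt{\Delta_2}$ and $\|\delta\|_R\le4\|\delta_{H^*}\|_R\le364\Delta_1<1$. By convexity, the penalized risk at $\beta^*+\delta$ exceeds its value at $\beta^*$ whenever $\|\delta\|_R\ge1$. The theorem follows.
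\end{proof}

Our main result says that both bounds are sharp, and that they remain so for all marginal or symmetric convex penalties.

\begin{theorem}\label{t:low}
Assume (R) and let $h$ be a marginal convex penalty. There is a law in $\mathcal P$ under which, with probability at least $0.9$, for every $\lambda>0$, every minimizer $\hat\beta$ of $\ell+\lambda h$ satisfies
\[
\|\hat\beta-\beta^*\|_R\ge\|\hat\beta-\beta^*\|_1\ge c\,\Delta_1,\qquad \|\hat\beta-\beta^*\|_\Sigma^2\ge c\,\Delta_2 .
\]
On the same event, these inequalities hold for every symmetric convex penalty in place of $h$.
\end{theorem}

The example is a mixture of three populations. In one of them the variance of $Y$ is of order $v_+$ and the $d$ covariates of each group coincide. It creates many inactive groups with scores of order $r$ per coordinate, which we call decoys. The signal is visible only in a second population, which has probability $2k$ and variance of order $v_-$. A penalty that is steep enough to exclude the decoys should therefore shrink the signal by $r/(kv_-)$ per coordinate. To prove this for an arbitrary $h$, we relabel the groups and compare the estimators obtained from two labelings. If both are accurate, the one with the smaller penalty provides a descent direction for the other.

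When $G$ is large, the covariance matrix used for Theorem~\ref{t:low} is singular or nearly so on the inactive groups. The next theorem uses a matrix with no eigenvalue below $k$, and it also covers penalties with a small concavity. In return, its second part concerns only estimators whose $\ell_1$ error is below a constant that does not depend on $n$.

\begin{theorem}\label{t:low2}
Assume (R) and let $h$ be a marginal penalty. There is a law in $\mathcal P$ with $kI\preceq\Sigma\preceq2dI$ under which, with probability at least $0.9$, the following holds for every $\lambda>0$ and every local minimizer $\hat\beta$ of $\ell+\lambda h$.
\begin{enumerate}
\item If $h$ is convex, then $\|\hat\beta-\beta^*\|_1\ge c\,\Delta_1$.
\item If $\lambda h+\frac{kv_-}2\|\cdot\|_2^2$ is convex and $\|\hat\beta-\beta^*\|_1\le c/\sqrt{v_+\vee1}$, then
\[
\|\hat\beta-\beta^*\|_2^2\ge c\,\Delta_2/k,\qquad \|\hat\beta-\beta^*\|_\Sigma^2\ge c\,\Delta_2 .
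\]
\end{enumerate}
On the same event, this holds for every symmetric penalty in place of $h$.
\end{theorem}

When $\Sigma\succeq kI$, Theorem~\ref{t:up} gives $\|\hat\beta-\beta^*\|_2^2\le C\Delta_2/k$ for the Group Lasso. Hence the squared restricted eigenvalue in the $\ell_2$ bound of \cite[Theorem 3.7]{BLG} is also necessary.

\subsection{\textbf{Comparison with the minimax rate}}

The lower bounds above are not due to a lack of information. The next proposition is proved by standard methods. See \cite{LPGT} for the linear model, and \cite{AG} for generalized linear models with constants that depend on $v_+/v_-$.

\begin{prop}\label{p:minimax}
Assume (R) and let $\Delta^*=m(d+\log G)/(v_-n)$. There is an estimator whose prediction error is at most $C\Delta^*$ with probability at least $1-5G^{-2}$, for every law in $\mathcal P$. For every estimator, there is a law in $\mathcal P$ under which the prediction error is at least $c\Delta^*$ with probability at least $1/2$.
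\end{prop}

The best marginal or symmetric convex penalty therefore loses a factor
\[
\frac{\Delta_2}{\Delta^*}\asymp\frac{v_+}{v_-}\cdot\frac1k\cdot\min(d,\log G).
\]
In particular, standardizing the groups does not turn the product $d\log G$ into a sum under (H.1--3).

\section{\textbf{Applications and extensions}}\label{s:appl}

\subsection{\textbf{Poisson regression}}

Here $\psi(\theta)=e^\theta-1$, $v_\pm=e^{\pm B}$ and $Q=md\,e^{2B}/k$. With the smallest tuning parameter that it allows, \cite[Corollary 4.1]{BLG} has a factor $e^{26B}$ for estimation and $e^{52B}$ for prediction. That corollary does not require (R). Within (R), the exact exponents are as follows.

\begin{corollary}
Assume (R) in the Poisson model. In the sense of Theorems~\ref{t:up} and~\ref{t:low}, the smallest worst-case estimation and prediction errors over marginal or symmetric convex penalties are of order
\[
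e^{3B/2}\,\frac{md}{k}\sqrt{\frac{\log G}n}\qquad\text{and}\qquad e^{3B}\,\frac{md\log G}{kn},
\]
and the Group Lasso attains both. The minimax prediction error is of order $e^{B}m(d+\log G)/n$.
\end{corollary}

The factor $v_+/v_-=e^{2B}$ does not come from correlations. For $d=1$ and $k=1/4$, the design built for Theorem~\ref{t:low2} has entries $\pm1$ and $\Sigma=I$. In logistic regression $v_+=1/4$ and $v_-\asymp e^{-B}$, so the two factors for prediction are $e^{2B}$ and $e^B$.

\subsection{\textbf{Elastic net and nonconvex penalties}}

The Elastic net of \cite[Theorem 4.2]{BLG} is symmetric and convex, as are the sparse Group Lasso and SLOPE. Under (R), no choice of their parameters reduces the order of the worst-case dependence on $k$ or $v_-$. The laws that we construct satisfy $\|\delta\|_\Sigma^2\ge k\|\delta_{H^*}\|_2^2$ for all $\delta$, so the larger cone used in that theorem makes no difference.

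The second part of Theorem~\ref{t:low2} applies to SCAD, MCP and their group versions when the concavity is at most $kv_-$. Up to a constant, this is the regime in which the curvature of the loss dominates the concavity of the penalty, studied by Loh and Wainwright \cite{LW}.

\section{\textbf{Conclusion}}

In the range (R), the oracle inequalities of \cite{BLG} can be improved by measuring the noise by $\sqrt{v_+}$ and the curvature by $v_-$. After this change they are sharp in all the parameters, and no marginal or symmetric convex penalty improves them. To approach the minimax rate one has to leave this framework. Our lower bounds do not cover other loss functions, two-stage procedures such as the adaptive Lasso, strongly concave penalties, or asymmetric penalties that use the dependence between groups.

\appendix

\section{\textbf{Proof of Theorems \ref{t:low} and \ref{t:low2}}}

We choose a small constant $\gamma\in(0,1/10)$, then a large constant $C_1$, and finally $C_0$. The notation $O(\cdot)$ hides constants that depend on none of these, while $C$ may depend on $\gamma$ only.

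\subsection{\textbf{The designs}}

Let $s=2\lfloor(m-1)/2\rfloor$, so that $m/2\le s\le m-1$. Split $H=\{2,\dots,s+1\}$ into $s/2$ pairs of groups, and call the groups $g>s+1$ \emph{null}. Let $b=B-1/2$. Choose $\theta_\pm\in[-b,b]$ with $\psi''(\theta_+)\ge v_+/2$ and $\psi''(\theta_-)\le2v_-$, taking $\theta_\pm=\pm b$ in the Poisson model. Set
\[
t=\frac{\gamma r}{kv_-},\qquad T=sdt,\qquad \rho=\frac{\gamma}{\sqrt{v_+\vee1}},\qquad \zeta=\frac{\gamma T}Q .
\]
Then $\gamma\Delta_1/2\le T\le\gamma\Delta_1$, and \eqref{eq:sizes} gives
\begin{equation}\label{eq:T}
v_+T\le\gamma Qr,\qquad T\le Q\nu\rho\le\rho,\qquad \max(v_+T^2,\ v_+\nu\rho,\ v_+\zeta)\le\gamma r .
\end{equation}
Let $\one=(1,\dots,1)\in\R^d$. Let $\beta^0$ equal $(b/d)\one$ on group $1$, and let $w$ equal $t\one$ on each group of $H$, both being zero elsewhere. We take $\beta^*=\beta^0+w$. It satisfies (H.2), since $\|\beta^*\|_R=b+T$. Moreover
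\begin{equation}\label{eq:w}
\|w\|_1=T,\qquad kv_-\|w\|_2^2=\gamma rT,\qquad k\|w\|_2^2\ge\gamma^2\Delta_2/2 .
\end{equation}

We now define a law $P_0$ for $X$. For $g\ge2$ we put $X^g=\sigma_gV$, where $\sigma_g$ is a sign and $V\in\{\pm1\}^d$ is common to all these groups. A population $Z$ is drawn first, and it acts as follows.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$Z$ & probability & $X^1$ & $V$ & the two signs of a pair\\ \hline
$+$ & $1/4$ & $(\theta_+/b)\one$ & $\one$ & opposite\\
$-$ & $2k$ & $(\theta_-/b)\one$ & uniform & equal\\
$0$ & $3/4-2k$ & uniform on $\{\pm1\}^d$ & uniform & opposite
\end{tabular}
\end{center}
The first sign of each pair is uniform. Let $q$ be the power of two in $(\frac18\log G,\frac14\log G]$ and let $\omega$ be uniform on $\{1,\dots,q\}$. The null groups are divided into \emph{families}, and each null group has a fixed \emph{pattern} $\chi_g\in\{\pm1\}^q$. For $g$ in the family $\phi$ we put $\sigma_g=\varsigma_\phi\,\chi_g(\omega)$, where $\varsigma_\phi$ is a uniform sign. All these draws are independent given $Z$.

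Let
\[
\eta={\beta^0}^TX\in[-b,b],\qquad \Sigma_0=\E_{P_0}XX^T,\qquad A=\E_{P_0}[\psi''(\eta)XX^T].
\]
Changing the sign of one pair or of one family preserves $P_0$ and $\eta$. Hence $\Sigma_0$ and $A$ are block diagonal, the blocks being group $1$, the pairs and the families. On group $1$ and on each null group, $\Sigma_0\succeq I/4$. On a pair, the quadratic form of $\Sigma_0$ at $(x,y)$ is at least
\[
\tfrac14\|x-y\|_2^2+2k\|x+y\|_2^2\ge k(\|x\|_2^2+\|y\|_2^2).
\]
Finally $w^TX=0$ unless $Z=-$, which gives
\begin{equation}\label{eq:Aw}
Aw=4k\psi''(\theta_-)\,w,\qquad \|Aw\|_\infty\le8\gamma r .
\end{equation}
We use two versions of this construction.

\medskip\noindent\textbf{Design I.} Each family is a single group, with any pattern, and $X\sim P_0$. Then $\Sigma=\Sigma_0$ has blocks of size at most $2d$, so $kI\preceq\Sigma\preceq2dI$. We put $p_0=Gd$.

\medskip\noindent\textbf{Design II,} for $G\ge n^5$. There are $K=\lceil C_1Q^8q\rceil$ families, and each contains at least $n^2$ groups with each pattern. This is possible because $K2^qn^2\le n^3G^{1/4}\le G/2$. The vector $X$ is drawn from $P_0$ with probability $1-n^{-2}$, and uniformly from $\{\pm1\}^p$ otherwise. Thus $\Sigma=(1-n^{-2})\Sigma_0+n^{-2}I$, and the sample can be coupled to equal a sample from $P_0$ with probability at least $1-1/n$. We put $p_0=2Kqd$.

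\medskip
In both designs $\|\delta\|_\Sigma^2\ge k\|\delta_{H^*}\|_2^2$ for all $\delta$, so the law of $(X,Y)$ is in $\mathcal P$. Also $\|\cdot\|_{\Sigma_0}\le\frac32\|\cdot\|_\Sigma$.

Write $\bar u=u-u_H$. Let $[u]$ be the least $\ell_1$ norm of a vector $u'$ such that $u'^TX=u^TX$ on the support of $P_0$. This is a seminorm, and
\begin{equation}\label{eq:semi}
[\bar u]\le2\sqrt{p_0}\,\|\bar u\|_{\Sigma_0}\le3\sqrt{p_0}\,\|u\|_\Sigma .
\end{equation}
In Design I this is the Cauchy--Schwarz inequality. In Design II, keep group $1$ and, in each family, $q$ groups whose patterns are the rows of a Hadamard matrix. These groups are uncorrelated under $P_0$, have at most $p_0$ coordinates in all, and span the covariates outside $H$. So the same argument applies.

\subsection{\textbf{The main steps of the proof}}

Let $f(u)=\ell(\beta^0+u)$. A null group $g$ is a \emph{decoy} if $\one^T\xi^g\ge dr/200$. The next proposition, proved in Section~\ref{s:event}, collects what we need about the sample.

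\begin{prop}\label{p:event}
Let the covariates be drawn from $P_0$. With probability at least $0.95$:
\begin{enumerate}
\item[(a)] $\|\xi\|_\infty\le4r$ and $|\xi^Tw|\le\gamma rT$.
\item[(b)] For all $u$ with $[u]\le4\rho$ and $\|u\|_{\Sigma_0}\le5T$, the function $f$ is differentiable at $u$ and
\[
\|\nabla f(u)+\xi-Au\|_\infty=O(\gamma r).
\]
\item[(c)] There are disjoint sets $D_1,\dots,D_J$ of $s$ decoys each. In Design I, $J\ge G^{3/4}/(16s)$. In Design II, $J\ge n^2K/(8s)$ and each family meets at most $n^2$ of these sets.
\end{enumerate}
\end{prop}

Fix a sample with these properties and a number $\mu\ge0$. The accurate estimators will correspond to the set
\[
\mathcal U_\mu=\left\{u:\ \|u_H-w\|_1\le\gamma T,\ \ \|u\|_\Sigma\le2T,\ \ [\bar u]\le2\rho,\ \ \mu\|u\|_2^2\le4\gamma rT\right\}.
\]
If $u,y\in\mathcal U_\mu$, then $\|u_H\|_1\le2T$ and $\|\bar y\|_{\Sigma_0}\le3T$. Hence (b) applies at $\alpha\bar y+\alpha'u_H$ for all $\alpha,\alpha'\in[0,1]$. We say that $D_j$ is \emph{quiet} for $u$ if
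\[
\|u_{D_j}\|_1\le\zeta\qquad\text{and}\qquad\|(Au)_{D_j}\|_\infty\le v_+\zeta .
\]
Permutations of the groups $2,\dots,G$ act orthogonally on $\R^p$ and fix $\beta^0$. Let $\tau_j$ be an involution that exchanges $H$ with $D_j$ and fixes the other groups. The next two lemmas are proved in Section~\ref{s:lemmas}.

\begin{lem}\label{l:quiet}
Let $u\in\mathcal U_\mu$. At most $N$ of the sets $D_j$ are not quiet for $u$, where $N=CQ^3$ in Design I and $N=Cn^2Q^3$ in Design II. Moreover $|f(\bar u)-f(0)|\le C\sqrt{p_0}\,rT$.
\end{lem}

\begin{lem}\label{l:exch}
Let $u,y\in\mathcal U_\mu$ and $i\ne j$. Suppose that $D_i$ and $D_j$ are quiet for both $u$ and $y$, and that $|f(\bar y)-f(\bar u)|\le\gamma rT$. If $\gamma$ is small enough, then $z=\tau_i\tau_jy$ satisfies
\[
\nabla f(u)^T(z-u)<-\frac\mu2\|z-u\|_2^2 .
\]
\end{lem}

Given a function $h$ and a permutation $\pi$, write $h_\pi(u)=h(\pi(\beta^0+u))$. We call $\pi$ \emph{successful} if there is $u\in\mathcal U_\mu$ such that
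\begin{equation}\label{eq:stat}
\nabla f(u)^T(z-u)\ge-\frac\mu2\|z-u\|_2^2\qquad\text{whenever }h_\pi(z)\le h_\pi(u).
\end{equation}

\begin{prop}\label{p:count}
For every function $h$, at most a fraction $0.01$ of the permutations are successful.
\end{prop}
\begin{proof}
Let $\mathcal S$ be the set of successful permutations, and choose a vector $u_\pi$ as in \eqref{eq:stat} for each $\pi\in\mathcal S$. By Lemma~\ref{l:quiet}, the values $f(\bar u_\pi)$ lie in $M\le C\sqrt{p_0}$ intervals of length $\gamma rT$.

Fix a permutation $\pi_0$. Let $\mathcal I$ be the set of indices $j$ such that $\pi_0\tau_j\in\mathcal S$ and $D_j$ is quiet for $u^{(j)}=u_{\pi_0\tau_j}$. We claim that $|\mathcal I|\le M(2N+1)$.

Otherwise there are $N'>2N+1$ indices in $\mathcal I$ whose values $f(\bar u^{(j)})$ lie in the same interval. Among them, at most $N'N<\binom{N'}2$ ordered pairs $(i,j)$ have $D_j$ not quiet for $u^{(i)}$. So there are two of them, $i\ne j$, such that $D_i$ and $D_j$ are quiet for both $u^{(i)}$ and $u^{(j)}$. Order them so that $h_{\pi_0\tau_j}(u^{(j)})\le h_{\pi_0\tau_i}(u^{(i)})$, and put $z=\tau_i\tau_ju^{(j)}$. Then $h_{\pi_0\tau_i}(z)=h_{\pi_0\tau_j}(u^{(j)})$, so \eqref{eq:stat} applies to $u^{(i)}$ and $z$. This contradicts Lemma~\ref{l:exch} and proves the claim.

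Now count the pairs $(\pi,j)$ with $\pi\in\mathcal S$ and $D_j$ quiet for $u_\pi$. There are at least $|\mathcal S|(J-N)$ of them, and each value of $\pi_0=\pi\tau_j$ occurs at most $M(2N+1)$ times. The fraction of successful permutations is therefore at most $M(2N+1)/(J-N)$, provided that $J>N$. Since $s\sqrt d\le Q$,
\[
\frac{MN}J\le CQ^4G^{-1/4}\le CC_0^{-1/4}\ \text{ in Design I},\qquad
\frac{MN}J\le CQ^4\sqrt{q/K}\le CC_1^{-1/2}\ \text{ in Design II}.
\]
It remains to take $C_1$ and $C_0$ large.
\end{proof}

\noindent\textbf{From permutations to estimators.} For a fixed $\pi$, the pairs $(\pi X_i,Y_i)$ form a sample from a law in $\mathcal P$ with parameter $\pi\beta^*$. Its empirical risk at $\pi(\beta^0+u)$ is $f(u)$. Suppose that $\lambda h+\frac\mu2\|\cdot\|_2^2$ is convex, and that $\hat\beta=\pi(\beta^0+u)$ is a local minimizer of the penalized risk with $u\in\mathcal U_\mu$. If $h_\pi(z)\le h_\pi(u)$, then for $\alpha\in[0,1]$,
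\[
\lambda h_\pi(u+\alpha(z-u))\le\lambda h_\pi(u)+\frac{\mu\alpha}2\|z-u\|_2^2 .
\]
Letting $\alpha\to0$ gives \eqref{eq:stat}. So $\pi$ is successful, whatever the value of $\lambda$.

Under $P_0$ we have $X_i^g(X_i^g)^T=V_iV_i^T$ for all $g\ge2$. A marginal penalty is therefore the same function for all the permuted samples. We apply Proposition~\ref{p:count} with $\mu=0$ and with $\mu=kv_-$, and average over $\pi$. This gives a deterministic $\pi$ such that, with probability at least $1-0.05-1/n-0.02\ge0.9$, the conclusions of Proposition~\ref{p:event} hold and $\pi$ is successful for neither value of $\mu$. For a symmetric penalty, success does not depend on $\pi$. On the same event, Proposition~\ref{p:count} then shows that no permutation is successful for any symmetric penalty.

Write $\delta=\pi^{-1}\hat\beta-\beta^*$, so that $u=w+\delta$ and $\bar u=\bar\delta$. The errors of $\hat\beta$ under the permuted law are the norms of $\delta$. It remains to check that a small error forces $u\in\mathcal U_\mu$. In both designs,
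\begin{equation}\label{eq:l1}
\|\delta\|_1\le\gamma T\quad\text{implies}\quad u\in\mathcal U_0 .
\end{equation}
Since $T\ge\gamma\Delta_1/2$, this gives the $\ell_1$ bound in both theorems.

\medskip\noindent\textbf{End of the proof of Theorem~\ref{t:low2}.} We use Design I. Suppose that $\|\delta\|_1\le\rho$ and $\|\delta\|_2\le\gamma\|w\|_2$. Then $\|\delta_H\|_1\le\sqrt{sd}\,\|\delta\|_2\le\gamma T$ and $\|\delta\|_\Sigma\le\sqrt{2d}\,\|\delta\|_2\le\gamma T$. With \eqref{eq:w} this gives $u\in\mathcal U_{kv_-}$, which is excluded. So $\|\delta\|_1\le\rho$ implies
\[
\|\delta\|_\Sigma^2\ge k\|\delta\|_2^2>\gamma^2k\|w\|_2^2\ge\gamma^4\Delta_2/2 .
\]
This proves the theorem.\qed

\medskip\noindent\textbf{End of the proof of Theorem~\ref{t:low}.} Suppose that $\|\delta\|_\Sigma^2\le\gamma^2k\|w\|_2^2$. Then $\|\delta_H\|_2\le\gamma\|w\|_2$, so $\|\delta_H\|_1\le\gamma T$. Also $\|u\|_\Sigma\le2T$. By \eqref{eq:semi} and \eqref{eq:T}, $[\bar u]\le6\sqrt{p_0}\,Q\nu\rho$. Thus $u\in\mathcal U_0$, and the theorem follows from \eqref{eq:w}, as soon as
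\begin{equation}\label{eq:rank}
9p_0Q^2\nu^2\le1 .
\end{equation}
There are three cases.
\begin{itemize}
\item If $G\ge n^5$, we use Design II. Then $p_0Q^2\nu^2\le CC_1Q^{11}\log^3G/n$, and (R) gives \eqref{eq:rank}.
\item If $G\le n^{4/5}$, we use Design I. Then $p_0Q^2\nu^2\le Q^3n^{-1/5}\log n\le n^{-1/20}\log n$, which gives \eqref{eq:rank}.
\item Otherwise we use Design I on the first $G'=\lfloor n^{4/5}\rfloor$ groups, set the other covariates to zero, and permute only the groups $2,\dots,G'$. The extra coordinates enter neither $f$ nor the conditions defining $\mathcal U_0$. So the proof of the previous case applies with $G'$ in place of $G$. The number $G'$ satisfies (R) with the constant $C_0^{4/5}/2$, and $\log G'\ge\frac17\log G$, so only the constant $c$ is affected.\qed
\end{itemize}

\subsection{\textbf{Proof of Proposition \ref{p:event}}}\label{s:event}

Each of the finitely many events below has a probability that tends to one as $C_1$ and then $C_0$ grow.

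\medskip\noindent(a) The first bound is in Proposition~\ref{p:AB}. The second follows from Chebyshev's inequality, because $\E(\xi^Tw)^2\le v_+T^2/n=r^2T^2/\log G$.

\medskip\noindent(b) Let $\hat A=\frac1n\sum_i\psi''(\eta_i)X_iX_i^T$. As in Proposition~\ref{p:AB}, with high probability all entries of $\hat\Sigma-\Sigma_0$ are at most $4\nu$ in absolute value, and all entries of $\hat A-A$ are at most $4v_+\nu$. We have
\[
\nabla f(u)=-\xi+\Gamma(u)-\Gamma(w),\qquad
\Gamma(u)=\frac1n\sum_i\left[\psi'(\eta_i+u^TX_i)-\psi'(\eta_i)\right]X_i .
\]
Both $\Gamma(u)$ and $Au$ depend on $u$ only through the values of $u^TX$ on the support of $P_0$. So we may assume that $\|u\|_1\le4\rho\le1/2$. The arguments of $\psi'$ then lie in $[-B,B]$, where $\psi$ is smooth and $|\psi'''|\le v_+$. By Taylor's formula and \eqref{eq:T},
\[
\|\Gamma(u)-Au\|_\infty\le\|(\hat A-A)u\|_\infty+\frac{v_+}2u^T\hat\Sigma u
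\le16v_+\nu\rho+\frac{v_+}2\left(25T^2+64\nu\rho^2\right)=O(\gamma r).
\]
This also applies to $w$, so $\|\Gamma(w)\|_\infty=O(\gamma r)$ by \eqref{eq:Aw}.

\medskip\noindent(c) For $a\le q$, let $W_a$ be the sum of $\varepsilon_i^2$ over the indices with $\omega_i=a$ and $Z_i=+$. For these indices ${\beta^*}^TX_i=\theta_+$, so $\E W_a\ge nv_+/(8q)$. Inequality \eqref{eq:mgf} with $x=\pm(v_+\vee1)^{-1/2}$ gives $\E(\varepsilon_i^4\mid X_i)=O((v_+\vee1)^2)$. By Chebyshev's inequality, with probability $1-O(q^2Q^2/n)$,
\[
W_a\ge\frac{nv_+}{16q}\qquad\text{for all }a .
\]
Condition on all the variables except the family signs $\varsigma_{i,\phi}$, and assume that these inequalities hold. The family signs do not enter ${\beta^*}^TX_i$, so they remain independent and uniform. For $g$ in the family $\phi$,
\[
\one^T\xi^g=\frac1n\sum_{a=1}^q\chi_g(a)S_{\phi,a},\qquad
S_{\phi,a}=\sum_{i:\,\omega_i=a}\varsigma_{i,\phi}\,\varepsilon_i\,\one^TV_i .
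\]
The $S_{\phi,a}$ are independent Rademacher sums, with variance at least $d^2W_a$ and kurtosis at most $3$. By the Paley--Zygmund inequality, $|S_{\phi,a}|\ge\frac d8\sqrt{nv_+/q}$ with probability at least $3/16$. Since $q$ is large, this holds for at least $q/8$ values of $a$ with probability at least $1/2$. In that case
\begin{equation}\label{eq:decoy}
\frac1n\sum_a|S_{\phi,a}|\ge\frac d{64}\sqrt{\frac{v_+q}n}\ge\frac{dr}{200}.
\end{equation}

In Design II, at least $K/4$ families satisfy \eqref{eq:decoy} with high probability. Each contains $n^2$ groups whose pattern is the sign vector of $(S_{\phi,a})_a$, and these groups are decoys. We form $\lfloor K/(4s)\rfloor$ disjoint batches of $s$ such families. From each batch we form $n^2$ disjoint sets with one decoy in each family.

In Design I, given the absolute values $|S_{\phi,a}|$, all the products $\chi_g(a)S_{\phi,a}$ are nonnegative with probability at least $2^{-q}\ge G^{-1/4}$. There are at least $G/2$ null groups, and they are decoys independently, each with probability at least $G^{-1/4}/2$. With high probability there are at least $G^{3/4}/8$ decoys, which gives (c).\qed

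\subsection{\textbf{Proofs of the technical lemmas}}\label{s:lemmas}

\begin{proof}[Proof of Lemma~\ref{l:quiet}]
Since $A$ is block diagonal, $\|(Au)^g\|_\infty\le v_+\|u_\phi\|_{\Sigma_0}$ for $g$ in the family $\phi$. We have $\sum_\phi\|u_\phi\|_{\Sigma_0}^2\le9T^2$, so at most $9Q^2/\gamma^2$ families have $\|u_\phi\|_{\Sigma_0}>\zeta$. Each meets at most one of the sets $D_j$ in Design I, and at most $n^2$ in Design II. Next,
\[
\sum_j\|u_{D_j}\|_1^2\le sd\sum_j\|u_{D_j}\|_2^2 .
\]
The last sum is at most $4\|u\|_\Sigma^2\le16T^2$ in Design I, and at most $n^2\|u\|_\Sigma^2\le4n^2T^2$ in Design II. Since $sd\le Q$, the number of $j$ with $\|u_{D_j}\|_1>\zeta$ is at most $CQ^3$ or $Cn^2Q^3$ respectively. This proves the first claim.

For the second, let $u'$ attain the minimum in the definition of $[\bar u]$. Then $f(u')=f(\bar u)$, and $\|u'\|_1\le6\sqrt{p_0}\,T$ by \eqref{eq:semi}. Integrating (b) from $0$ to $u'$ and using (a),
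\[
|f(\bar u)-f(0)|\le Cr\|u'\|_1+\tfrac12\bar u^TA\bar u\le C\sqrt{p_0}\,rT+\tfrac92v_+T^2 .
\]
Finally $v_+T\le Qr$ and $Q\le\sqrt{p_0}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:exch}]
The vector $\tau_jy_H$ is supported on $D_j$, so it is fixed by $\tau_i$. Hence
\[
z-u=(\bar y-\bar u)-u_H+\tau_jy_H+y',\qquad y'=\tau_i\tau_j\bar y-\bar y .
\]
We bound the scalar product of $\nabla f(u)$ with each of the four terms.

For $x\in\{\bar u,\bar y\}$ we have $u_H^TAx=0$. Integrating (b) from $x$ to $x+u_H$ gives
\[
f(x+u_H)=f(x)-\xi^Tu_H+\tfrac12u_H^TAu_H+O(\gamma rT).
\]
By convexity of $f$,
\[
\nabla f(u)^T(\bar y-\bar u)\le f(\bar y+u_H)-f(\bar u+u_H)=f(\bar y)-f(\bar u)+O(\gamma rT)=O(\gamma rT).
\]

By (a), $|\xi^Tu_H|\le|\xi^Tw|+4r\|u_H-w\|_1\le5\gamma rT$. Since $A$ is positive semidefinite,
\[
-\nabla f(u)^Tu_H=\xi^Tu_H-u_H^TAu_H+O(\gamma rT)\le O(\gamma rT).
\]

The set $D_j$ is quiet for $u$ and $v_+\zeta\le\gamma r$. So on $D_j$ each coordinate of $\nabla f(u)+\xi$ is $O(\gamma r)$. As $D_j$ consists of decoys and $\|y_H-w\|_1\le\gamma T$,
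\[
\nabla f(u)^T\tau_jy_H=-t\sum_{g\in D_j}\one^T\xi^g+O(\gamma rT)\le-\frac{rT}{200}+O(\gamma rT).
\]

Both $D_i$ and $D_j$ are quiet for $y$, so $\|y'\|_1\le4\zeta$. Moreover $\|Au\|_\infty\le3v_+T$, so $\|\nabla f(u)\|_\infty=O(Qr)$. Hence $\nabla f(u)^Ty'=O(\gamma rT)$.

Lastly, $\frac\mu2\|z-u\|_2^2\le\mu\|y\|_2^2+\mu\|u\|_2^2\le8\gamma rT$. Adding these bounds,
\[
\nabla f(u)^T(z-u)+\frac\mu2\|z-u\|_2^2\le-\frac{rT}{200}+O(\gamma rT),
\]
which is negative for $\gamma$ small enough.
\end{proof}

\section{\textbf{Proof of Proposition \ref{p:minimax}}}

\noindent\textbf{Upper bound.} Let $\hat\beta$ be the Group Lasso of Theorem~\ref{t:up}. Let $\tilde\beta$ minimize $\ell$ over the vectors $\beta$ with at most $m$ nonzero groups and $\|\beta-\hat\beta\|_R\le364\Delta_1$, with $\tilde\beta=0$ if this is undefined. On $\mathcal A\cap\mathcal B$ the vector $\beta^*$ is feasible, and $\delta=\tilde\beta-\beta^*$ has $\|\delta\|_1\le728\Delta_1\le1$. Put $\|\delta\|_*^2=\frac1n\sum_i\psi''({\beta^*}^TX_i)(\delta^TX_i)^2$. Since $\ell(\tilde\beta)\le\ell(\beta^*)$, Taylor's formula gives $\|\delta\|_*^2\le6\,\xi^T\delta$.

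Condition on the covariates. For $x>0$ and a set $S$ of $2m$ groups, let $\mathcal K_S$ be the set of vectors $u$ supported on $S$ with $\|u\|_1\le1$ and $\|u\|_*\le x$. This is the unit ball of a norm in dimension $2md$. It has a $\frac12$-net for that norm with at most $5^{2md}$ points, and the supremum of $\xi^Tu$ over $\mathcal K_S$ is at most twice the maximum over the net. By \eqref{eq:mgf} and the Chernoff bound with parameter $1/24$, each point of the net has $\xi^Tu>x^2/12$ with probability at most $e^{-nx^2/576}$. Take $x^2=Cm(d+\log G)/n$ with $C$ large. With probability at least $1-G^{-2}$, we then have $\xi^Tu\le x^2/6$ on all the sets $\mathcal K_S$.

If $\|\delta\|_*>x$, the vector $u=x\delta/\|\delta\|_*$ lies in some $\mathcal K_S$ and has $\xi^Tu>x^2/6$. So $\|\delta\|_*\le x$, and
\[
\|\delta\|_\Sigma^2\le\frac{x^2}{v_-}+4\nu(728\Delta_1)^2\le C\Delta^*,
\]
because $\nu\Delta_1^2\le Q^2\nu^3\le\nu^2\le\Delta^*$.

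\medskip\noindent\textbf{Lower bound.} We keep $b$, $\theta_-$ and $\beta^0$ from Appendix A. With probability $1/2$, let $X^1=(\theta_-/b)\one$ and let the other coordinates be independent uniform signs. Otherwise let $X^1$ be uniform on $\{\pm1\}^d$ and let the other coordinates be zero. Then $\Sigma\succeq I/2$.

There is a set $\mathcal W$ of unit vectors, each supported on $m-1$ groups other than the first, with mutual distances at least $c$ and $\log|\mathcal W|\ge cm(d+\log G)$. This follows from the Gilbert--Varshamov bound. If $d\ge\log G$, apply it to the sign vectors on $m-1$ fixed groups. Otherwise apply it to the choice of one group in each of $m-1$ disjoint sets of at least $\sqrt G$ groups.

Consider the parameters $\beta^0+xu$ with $u\in\mathcal W$ and $x^2=c'\Delta^*$. By (R), $\|xu\|_R\le x\sqrt{md}\le1/2$, so the corresponding laws are in $\mathcal P$. The Kullback--Leibler divergence of each sample law from the one with parameter $\beta^0$ is at most $nv_-x^2=c'm(d+\log G)$. For $c'$ small, Fano's inequality shows that any estimator has prediction error at least $cx^2$, with probability at least $1/2$, under one of these laws.\qed

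\end{document}
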